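# Fixed Points of Ordinal Bargaining for Many Players and Arbitrary Demand Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Zhang (2008) proved that their ordinal bargaining solution is a fixed point of mutual belief revision when there are two players, the language is finite and the demand sets are logically closed. They left the multiagent case open. This paper treats any finite number of players, each with an arbitrary consistent set of prioritized propositional demands. We prove that the solution is a fixed point under every prioritization of given demand sets if and only if the uncontested demands entail every consequence shared by all players. Closed demand sets are a special case. For finite games with fixed priorities we give a second necessary and sufficient condition. In some games, no consistent selection of demands that retains the core is a fixed point. If players may also retain consequences of their demands, however, one round of mutual revision turns the solution into a consistent fixed point in every game, and no player loses a demand. Finally, for games given as finite lists of demands, testing the fixed-point property is $\Pi_2^P$-complete and recognizing the solution is $D_2^P$-complete. The last result closes a gap left by Zhang and Zhang.

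## 1. Introduction

The bargaining model of Nash (1950) rests on cardinal utilities, and Shapley (1969) showed that it admits no non-trivial ordinal solution for two players. Logic-based models avoid this obstacle by recording what the players demand as well as how they rank their demands. They also make it possible to ask whether an agreement can be explained by the players' reasoning. Zhang, Foo, Meyer and Kwok (2004) proposed a test. Each player revises her position by what the other side retains, and the agreement should be exactly what the revised positions have in common.

Zhang and Zhang (2008, Theorem 2) constructed an ordinal solution $F=(F_1,F_2)$ and proved that it passes this test:

$$Cn(F_1\cup F_2)=(X_1\otimes_1F_2)\cap(X_2\otimes_2F_1).$$

Here $X_i$ is the demand set of player $i$ and $\otimes_i$ is her prioritized base revision. The theorem assumes two players, a finite language, logically closed demand sets, and rankings that obey a constraint called LC. Its authors raise the extension to many agents as an open problem. They also note that closure sacrifices useful features of the model. One of their own examples shows that closure cannot simply be dropped.

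**Example 1** (Zhang & Zhang, 2008) *A husband wants a car ($c$) and a domestic holiday ($d$). His wife wants, in decreasing priority, an overseas holiday ($o$), a redecorated kitchen ($r$) and no loan ($\neg l$). Both give top priority to the constraints $\neg(d\wedge o)$ and $(c\wedge o)\to l$.*

Neither demand set is closed. We shall see that the equation holds if the husband ranks $c$ above $d$, and fails if he ranks $d$ above $c$. In the second case both revised positions entail that the couple will take a holiday, but the solution does not. This raises two questions. When exactly does the equation hold, and can it be restored when it fails?

We answer these questions for any finite number $n\ge2$ of players and any propositional language, assuming neither closure nor LC.

1. We compute the result of mutual revision at the solution. For finite games this gives a necessary and sufficient condition for the fixed-point property (Theorem 1).
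2. We characterize the demand sets for which the property holds under all rankings (Theorem 2). They include all closed sets, which settles the multiagent problem (Corollary 1).
3. We extend the solution, by consequences of the players' own demands, to a consistent solution that has the property in *every* game (Theorem 3). It equals the original solution on closed games. Admitting such consequences is unavoidable if the core is to be kept (Proposition 1).

Sections 2 and 3 set up the model and the solution for $n$ players. Section 4 proves the two characterizations. Section 5 constructs the extended solution and shows that the underlying revision process stabilizes within two rounds from any starting profile. Section 6 determines the complexity of the associated decision problems. The last two sections discuss related work and conclude.

## 2. Representation of Bargaining Problems

### 2.1 Preliminaries

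Let $\mathcal L$ be a classical propositional language over a finite or infinite set of variables, with consequence operator $Cn$. We write $[S]$ for the set of models of $S\subseteq\mathcal L$, and $Th(V)$ for the set of sentences true in all valuations in $V$. For finitely many logically closed sets,

$$[Y_1\cap\dots\cap Y_m]=[Y_1]\cup\dots\cup[Y_m].\tag{1}$$

Indeed, a valuation that falsifies a member of each $Y_j$ falsifies the disjunction of these members, which lies in every $Y_j$. The other inclusion is immediate.

The players are $1,\dots,n$, where $n\ge2$. For a tuple $\Psi=(\Psi_1,\dots,\Psi_n)$ of sets of sentences, put $\Psi_{-i}=\bigcup_{j\ne i}\Psi_j$.

### 2.2 Bargaining Games

**Definition 1** *A game assigns to each player $i$ a consistent demand set $X_i\subseteq\mathcal L$ and a hierarchy on it, that is, a sequence $X_i^1,X_i^2,\dots$ of disjoint, possibly empty levels whose union is $X_i$.*

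Earlier levels have higher priority. For $k\in\{0,1,\dots,\infty\}$, the *segment* $X_i^{\le k}$ is the union of the first $k$ levels. A game is *flat* if $X_i^1=X_i$ for all $i$. It is *closed* if $X_i=Cn(X_i)$ for all $i$. It is *finite* if each $X_i$ has finitely many members up to logical equivalence, as is always the case over finitely many variables.

A hierarchy satisfies *LC* if every demand that follows from demands $\varphi_1,\dots,\varphi_m$ ($m\ge1$) of the same player is ranked at least as high as one of them. Flat hierarchies satisfy LC. The games of Zhang and Zhang (2008) have two players, finitely many variables and hierarchies that satisfy LC.

We distinguish the *common demands* $C$ from the *common consequences* $K$:

$$C=\bigcap_iX_i,\qquad K=\bigcap_iCn(X_i).$$

By (1), the models of $K$ are the valuations that satisfy all demands of at least one player.

### 2.3 Prioritized Base Revision

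Following Nebel (1992), let $X_i\Downarrow S$ consist of the sets $H\subseteq X_i$ such that, for every $k$, the set $H\cap X_i^k$ is maximal among the subsets of $X_i^k$ consistent with $S\cup(H\cap X_i^{\le k-1})$. By compactness, each such $H$ is consistent with $S$. Define

$$X_i\otimes_iS=\bigcap_{H\in X_i\Downarrow S}Cn(H\cup S).$$

If $S$ is inconsistent, the family is empty and the intersection is $\mathcal L$.

For $H,H'\subseteq X_i$, write $H'>_iH$ if the two sets differ and $H\cap X_i^k\subsetneq H'\cap X_i^k$ at the first level $k$ where they do. Three facts follow directly from this definition.

- **(O1)** If $H\subsetneq H'$, then $H'>_iH$.
- **(O2)** If $X_i^{\le k}\not\subseteq H$, then $X_i^{\le k}>_iH$.
- **(O3)** If $X_i^{\le k}\subseteq H$ and $H'>_iH$, then $X_i^{\le k}\subseteq H'$.

The next two lemmas are standard (Brewka, 1989; Kraus, Lehmann, & Magidor, 1990; Benferhat, Cayrol, Dubois, Lang, & Prade, 1993). We include proofs because our demand sets may be infinite.

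**Lemma 1** *Let $H\subseteq X_i$ be consistent with $S$.*

1. *$H\in X_i\Downarrow S$ if and only if no $H'>_iH$ is consistent with $S$.*
2. *If $H\notin X_i\Downarrow S$, then $H'>_iH$ for some $H'\in X_i\Downarrow S$.*
3. *If $H\in X_i\Downarrow S$, then $H$ contains every $\varphi\in X_i$ that is consistent with $H\cup S$, and includes every segment of $X_i$ that is consistent with $S$.*

**Proof:** If some $H'>_iH$ is consistent with $S$, then $H$ is not maximal at the first level where the two sets differ. Hence $H\notin X_i\Downarrow S$.

Conversely, suppose $H\notin X_i\Downarrow S$, and let $k$ be the first level at which maximality fails. Keep the earlier levels of $H$, enlarge $H\cap X_i^k$ to a maximal admissible subset, and choose maximal admissible subsets of the later levels in turn. These exist by compactness and Zorn's lemma. The result is a set $H'\in X_i\Downarrow S$ with $H'>_iH$. This proves statements 1 and 2. Statement 3 follows from statement 1, (O1) and (O2). ¶

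Taking $H=\emptyset$ shows that $X_i\Downarrow S$ is non-empty whenever $S$ is consistent.

For a valuation $w$, let $X_i(w)$ be the set of demands in $X_i$ that are true in $w$. We say that $v$ *beats* $w$ for player $i$ if $X_i(v)>_iX_i(w)$. Let $\max_iV$ be the set of members of $V$ that no member of $V$ beats for $i$.

**Lemma 2** *For every set $S$ of sentences:*

1. *$X_i\otimes_iS=Th(\max_i[S])$.*
2. *Every $w\in[S]\setminus\max_i[S]$ is beaten for $i$ by a member of $\max_i[S]$.*
3. *If $\max_i[S]\subseteq V\subseteq[S]$, then $\max_iV=\max_i[S]$.*

**Proof:** Let $H\in X_i\Downarrow S$ and $v\in[H\cup S]$. Then $X_i(v)=H$ by Lemma 1(3), so $v\in\max_i[S]$ by Lemma 1(1). If $w\in[S]$ and $X_i(w)\notin X_i\Downarrow S$, then Lemma 1(2) supplies such a pair $H,v$ with $v$ beating $w$. Therefore

$$\max\nolimits_i[S]=\bigcup_{H\in X_i\Downarrow S}[H\cup S],$$

and statements 1 and 2 follow. Statement 3 follows from statement 2. ¶

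## 3. Bargaining Solution

### 3.1 Deals and the Core

**Definition 2** *A deal is a tuple $D=(D_1,\dots,D_n)$ such that $C\subseteq D_i$ and $D_i\in X_i\Downarrow D_{-i}$ for every $i$.*

Let $\pi$ be the largest $k\in\{0,1,\dots,\infty\}$ for which $C\cup\bigcup_iX_i^{\le k}$ is consistent. It exists by compactness and the consistency of $C$. Put

$$\Phi_i=X_i^{\le\pi},\qquad B=C\cup\Phi_1\cup\dots\cup\Phi_n.$$

The tuple $\Phi$ is the *core*. A deal $D$ is a *best deal* if $\Phi_i\subseteq D_i$ for all $i$. We write $\gamma(G)$ for the set of best deals of a game $G$.

We call the members of $X_i\Downarrow B$ the *ideal claims* of player $i$. They are what she would keep if she had to respect only the core and the common demands. Let $\mathcal H$ be the set of ideal claims of all players.

**Lemma 3** *Every ideal claim of player $i$ is the $i$-th component of a best deal. In particular, $\gamma(G)\ne\emptyset$.*

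**Proof:** We may assume $i=1$. Let $D_1\in X_1\Downarrow B$, and let the other players choose in turn, as in a serial dictatorship. That is, put $S_j=B\cup D_1\cup\dots\cup D_{j-1}$ and choose $D_j\in X_j\Downarrow S_j$ for $j=2,\dots,n$. By induction, $S_1,\dots,S_{n+1}$ are consistent. Lemma 1(3) gives $C\cup\Phi_j\subseteq D_j$ for every $j$.

It remains to show that $D_j\in X_j\Downarrow D_{-j}$. The set $D_j$ is consistent with $D_{-j}$. Suppose that some $H'>_jD_j$ is also consistent with $D_{-j}$. By (O3), $\Phi_j\subseteq H'$. The set $D_{-j}$ includes $C$, the other components of the core, and $D_1,\dots,D_{j-1}$. Hence $S_j\subseteq H'\cup D_{-j}$, so $H'$ is consistent with $S_j$. This contradicts $D_j\in X_j\Downarrow S_j$. Lemma 1(1) completes the proof. ¶

### 3.2 The Solution

**Definition 3** *The solution of $G$ is the tuple $F=F(G)$ given by*

$$F_i=\bigcap_{D\in\gamma(G)}D_i.$$

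For the games of Zhang and Zhang (2008) this is their solution, since their Lemma 2 identifies their core with the one above. In every game, $C\cup\Phi_i\subseteq F_i\subseteq X_i$ and $\bigcup_iF_i$ is consistent.

## 4. Fixed-Point Property of the Bargaining Solution

With more than two players, we let each player revise by everything that the others retain.

**Definition 4** *A profile is a tuple $\Psi$ with $\Psi_i\subseteq Cn(X_i)$ for all $i$. Its agreement and its mutual revision are*

$$A(\Psi)=Cn\Big(\bigcup_i\Psi_i\Big),\qquad R(\Psi)=\bigcap_i\,(X_i\otimes_i\Psi_{-i}).$$

*The profile is consistent if $A(\Psi)$ is consistent. It is a fixed point if $A(\Psi)=R(\Psi)$.*

For $n=2$ and $\Psi=F$, this is the equation in Section 1.

### 4.1 Given Hierarchies

**Theorem 1** *In every game,*

$$R(F)=\bigcap_{H\in\mathcal H}Cn(A(F)\cup H).\tag{2}$$

*Consequently:*

1. *$A(F)\subseteq R(F)\subseteq Cn(A(F)\cup K)$.*
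2. *In a finite game, $F$ is a fixed point if and only if every model of $A(F)$ satisfies an ideal claim of some player.*

Thus mutual revision never withdraws any part of the agreement. In a finite game, all it adds is the statement that some player obtains an ideal claim.

The proof rests on the following lemma, which takes over the roles of Lemmas 3 and 4 of Zhang and Zhang (2008). Their Lemma 4 needs closure and the AGM postulates. We avoid both by comparing the selected subsets instead of the revised theories.

**Lemma 4** *For every $i$, we have $X_i\Downarrow F_{-i}=X_i\Downarrow B$, and every member of this family includes $F_i$.*

**Proof:** Note first that $B\subseteq\Phi_i\cup F_{-i}$.

Let $H\in X_i\Downarrow B$. By Lemma 3, $H=D_i$ for some best deal $D$. Hence $\Phi_i\subseteq F_i\subseteq H$, and $H$ is consistent with $F_{-i}\subseteq D_{-i}$. Suppose that some $H'>_iH$ is consistent with $F_{-i}$. By (O3), $\Phi_i\subseteq H'$, so $H'$ is consistent with $B$. This contradicts Lemma 1(1). Therefore $H\in X_i\Downarrow F_{-i}$.

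Conversely, let $H\in X_i\Downarrow F_{-i}$. The segment $\Phi_i$ is consistent with $F_{-i}$, so $\Phi_i\subseteq H$ by Lemma 1(3). Hence $H$ is consistent with $B$. If $H\notin X_i\Downarrow B$, then Lemma 1(2) gives an ideal claim $H'>_iH$. By the previous paragraph, $H'$ is consistent with $F_{-i}$. This contradicts $H\in X_i\Downarrow F_{-i}$. ¶

**Proof of Theorem 1:** By Lemma 4,

$$X_i\otimes_iF_{-i}=\bigcap_{H\in X_i\Downarrow B}Cn(H\cup F_{-i})=\bigcap_{H\in X_i\Downarrow B}Cn(H\cup A(F)).$$

Intersecting over $i$ gives (2), and hence $A(F)\subseteq R(F)$. Every player has an ideal claim, and it is a subset of her demand set. Using (1), we obtain

$$R(F)\subseteq\bigcap_iCn(A(F)\cup X_i)=Cn(A(F)\cup K).$$

Now let the game be finite. By Lemma 1(3), an ideal claim of $i$ is closed under logical equivalence within $X_i$. So $\mathcal H$ is finite, and (1) and (2) give

$$[R(F)]=[A(F)]\cap\bigcup_{H\in\mathcal H}[H].\tag{3}$$

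Two closed sets are equal exactly when they have the same models, so statement 2 follows. ¶

**Example 2** *In Example 1, the set $C$ consists of the two constraints.*

*Suppose the husband ranks $c$ above $d$. Then $B=C\cup\{c,o\}$. His only ideal claim is $C\cup\{c\}$, which is included in $A(F)$. So $F$ is a fixed point.*

*Suppose he ranks $d$ above $c$. Then $B=C$, and the ideal claims are $X_1$ and $X_2$. The best deals are*

$$(X_1,\ C\cup\{r,\neg l\}),\qquad(C\cup\{c\},\ C\cup\{o,r\}),\qquad(C,\ X_2).$$

*Hence $F=(C,\,C\cup\{r\})$, whereas*

$$R(F)=Cn\big(C\cup\{r,\ (c\wedge d)\vee(o\wedge\neg l)\}\big).$$

*The sentence $d\vee o$ belongs to $R(F)$ but not to $A(F)$.*

### 4.2 Arbitrary Hierarchies

Closure is a condition on the demand sets alone. We now find the weakest such condition that guarantees the fixed-point property.

Let $\mathcal M$ be the family of maximal consistent subsets of $\bigcup_iX_i$ that include $C$. We call the members of $U=\bigcap\mathcal M$ the *uncontested demands*. The set $U$ includes $C$ and does not depend on the hierarchies.

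**Theorem 2** *For consistent sets $X_1,\dots,X_n$, the following are equivalent:*

1. *$F$ is a fixed point for every choice of hierarchies.*
2. *$F$ is a fixed point for every choice of hierarchies satisfying LC.*
3. *$F$ is a fixed point in the flat game.*
4. *$K\subseteq Cn(U)$, that is, every model of $U$ satisfies all demands of some player.*

One further lemma is needed.

**Lemma 5** *In every game, $U\cap X_i\subseteq F_i$. In a flat game, $F_i=U\cap X_i$ and $R(F)=Cn(U\cup K)$.*

**Proof:** Let $D$ be a deal. By Lemma 1(3), every $\varphi\in X_i$ that is consistent with $\bigcup_jD_j$ lies in $D_i$. Hence $\bigcup_jD_j\in\mathcal M$ and $D_i=X_i\cap\bigcup_jD_j$. It follows that $U\cap X_i\subseteq D_i$, which proves the first claim.

Let the game be flat. If $\bigcup_iX_i$ is consistent, then $B=\bigcup_iX_i$. Otherwise $B=C$. In both cases, every member of $\mathcal M$ includes $B$, and every $X_i$ is consistent with $B$.

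Given $M\in\mathcal M$, put $D_i=M\cap X_i$. In a flat game, $H'>_iD_i$ means $H'\supsetneq D_i$. For such an $H'$, the set $H'\cup D_{-i}$ properly includes $M$ and is therefore inconsistent. So $D$ is a best deal, and $F_i\subseteq M\cap X_i$. Since $M$ was arbitrary, $F_i=U\cap X_i$.

Finally, $X_i$ is the only ideal claim of player $i$. Equations (2) and (1) give $R(F)=\bigcap_iCn(U\cup X_i)=Cn(U\cup K)$. ¶

**Proof of Theorem 2:** Statement 1 implies statement 2. Statement 2 implies statement 3 because flat hierarchies satisfy LC. By Lemma 5, statement 3 says that $Cn(U)=Cn(U\cup K)$, which is statement 4.

Assume statement 4 and choose any hierarchies. Lemma 5 gives $U\subseteq A(F)$, so $K\subseteq A(F)$. Theorem 1(1) then yields $A(F)=R(F)$. ¶

**Corollary 1** *If $K=Cn(C)$, then $F$ is a fixed point. In particular, $F$ is a fixed point in every closed game, for every $n\ge2$, over a finite or infinite language, with or without LC.*

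**Proof:** Apply Theorem 2, noting that $C\subseteq U$ and that $K=C=Cn(C)$ in a closed game. ¶

Theorem 2 is strictly more general than this corollary.

**Example 3** *Let $X_1=\{p,q,s_1\}$, $X_2=\{\neg p,s_2\}$ and $X_3=\{\neg q,s_3\}$. Then $C=\emptyset$ and $K\ne Cn(C)$. However, $U=\{s_1,s_2,s_3\}$, and every model of $U$ satisfies one of the three demand sets. So $F$ is a fixed point under all hierarchies.*

The theorem also exposes a limitation of closed games. Under statement 4, any model of a deal satisfies $U$ and hence some $X_i$. By Lemma 1(3), the deal grants that player all her demands. Deals in which every player concedes, such as the one in the first half of Example 2, therefore never arise in the setting of the original theorem.

## 5. A Solution with Fixed-Point Property in Every Game

### 5.1 Selecting Demands Is Not Enough

One might hope to repair a failure of the fixed-point property by selecting the retained demands differently. In general this is impossible, even if the selection may favor one player.

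**Proposition 1** *For every $n\ge2$ there is a finite game satisfying LC in which no consistent profile $\Psi$ with $\Phi_i\subseteq\Psi_i\subseteq X_i$ for all $i$ is a fixed point.*

**Proof:** Read indices modulo $n$. Put $\alpha_i=\neg(p_i\wedge q_i)$, $X_i^1=\{\alpha_{i+1}\}$ and $X_i^2=\{p_i,q_i\}$. The demands of each player are logically independent, so LC holds. The core is given by $\Phi_i=\{\alpha_{i+1}\}$.

Let $\Psi$ be as in the statement. The set $\Psi_{-i}$ contains $\alpha_i$, mentions $p_i$ and $q_i$ nowhere else, and is consistent with $\alpha_{i+1}$. Hence

$$X_i\Downarrow\Psi_{-i}=\big\{\{\alpha_{i+1},p_i\},\ \{\alpha_{i+1},q_i\}\big\}.$$

So $X_i\otimes_i\Psi_{-i}$ contains $p_i\vee q_i$, but neither $p_i$ nor $q_i$.

If $\Psi$ were a fixed point, then $A(\Psi)$ would contain no $p_i$ or $q_i$, and thus $\Psi=\Phi$. The valuation that makes every variable false satisfies $A(\Phi)$. But it falsifies $\bigvee_i(p_i\vee q_i)$, which belongs to $R(\Phi)$. This is a contradiction. ¶

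### 5.2 Rounds of Mutual Revision

We therefore let players retain consequences of their demands. In one round, every player revises by the current offers of the others. She then offers the part of the shared result that follows from her own demands.

**Definition 5** *For a profile $\Psi$, let $T(\Psi)$ be the profile given by*

$$T(\Psi)_i=Cn(X_i)\cap R(\Psi).$$

*The completed solution is $F^*=T(F)$.*

**Theorem 3** *In every game, $F^*$ is consistent and*

$$Cn(F_1^*\cup\dots\cup F_n^*)=\bigcap_{i=1}^n\,(X_i\otimes_iF^*_{-i}).$$

*Moreover:*

1. *$F_i\subseteq F_i^*\subseteq Cn(X_i)$ and $X_i\otimes_iF^*_{-i}=X_i\otimes_iF_{-i}$ for every $i$.*
2. *$A(F^*)=R(F)$. Thus the agreement is unchanged exactly when $F$ is already a fixed point.*
3. *No fixed point $\Psi$ with $F_i\subseteq\Psi_i$ for all $i$ satisfies $A(\Psi)\subsetneq A(F^*)$.*
4. *In a closed game, $F^*=F$.*

From an arbitrary starting profile, one more round may be needed.

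**Theorem 4** *For every game and every profile $\Psi$, the profile $T^2(\Psi)$ is a fixed point and $T^3(\Psi)=T^2(\Psi)$. If $\Psi$ is consistent, so is $T^2(\Psi)$. One round does not always suffice, even for two players and a consistent $\Psi$.*

Both theorems follow from the next lemma.

**Lemma 6** *Let $\Psi$ be a profile and $\Psi'=T(\Psi)$.*

1. *$A(\Psi')=R(\Psi)$. If $\Psi$ is consistent, so is $\Psi'$.*
2. *$A(\Psi')\subseteq R(\Psi')$.*
3. *If $A(\Psi)\subseteq R(\Psi)$, then $\max_i[\Psi'_{-i}]=\max_i[\Psi_{-i}]$ for every $i$. In this case $R(\Psi')=R(\Psi)$ and $\Psi'$ is a fixed point.*

**Proof:** Put $V=[R(\Psi)]$. Lemma 2(1) and the definition of a profile give

$$\max\nolimits_i[\Psi_{-i}]\subseteq V,\qquad[X_{-i}]\subseteq[\Psi_{-i}].\tag{4}$$

By (1), $[\Psi'_j]=V\cup[X_j]$ for every $j$. Taking intersections,

$$[\Psi'_{-i}]=V\cup[X_{-i}],\qquad[A(\Psi')]=V\cup[X_1\cup\dots\cup X_n].\tag{5}$$

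For statement 1, a valuation that satisfies all demands of all players lies in $[\Psi_{-i}]$ and cannot be beaten. By (4) it lies in $V$. Hence $[A(\Psi')]=V$, that is, $A(\Psi')=R(\Psi)$. If $\Psi$ is consistent, then $\max_i[\Psi_{-i}]$ is non-empty by Lemma 2(2), and so is $V$.

For statement 2, let $w\in[\Psi'_{-i}]\setminus V$. By (4) and (5), $w$ lies in $[\Psi_{-i}]$ but not in $\max_i[\Psi_{-i}]$. By Lemma 2(2), it is beaten for $i$ by some member of $\max_i[\Psi_{-i}]\subseteq V\subseteq[\Psi'_{-i}]$. This shows that $\max_i[\Psi'_{-i}]\subseteq V$. Therefore $A(\Psi')=Th(V)\subseteq X_i\otimes_i\Psi'_{-i}$ for every $i$.

For statement 3, the hypothesis gives $V\subseteq[A(\Psi)]\subseteq[\Psi_{-i}]$. Together with (4) and (5), this yields

$$\max\nolimits_i[\Psi_{-i}]\subseteq[\Psi'_{-i}]\subseteq[\Psi_{-i}].$$

Lemma 2(3) gives the equality of the maxima. By Lemma 2(1) and statement 1, $R(\Psi')=R(\Psi)=A(\Psi')$. ¶

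**Proof of Theorem 3:** The profile $F$ is consistent, and $A(F)\subseteq R(F)$ by Theorem 1. This inclusion gives $F_i\subseteq F_i^*$. Lemma 6(1) and (3), together with Lemma 2(1), show that $F^*$ is a consistent fixed point and prove the rest of statements 1 and 2.

For statement 3, let $\Psi$ be a fixed point with $F_i\subseteq\Psi_i$ for all $i$ and $A(\Psi)\subseteq A(F^*)$. Then $\Psi_i\subseteq Cn(X_i)\cap R(F)=F_i^*$. By Lemma 6(3),

$$\max\nolimits_i[F_{-i}]\subseteq[F^*_{-i}]\subseteq[\Psi_{-i}]\subseteq[F_{-i}].$$

Lemma 2 now gives $R(\Psi)=R(F)$, and hence $A(\Psi)=A(F^*)$.

For statement 4, Corollary 1 gives $F_i^*=X_i\cap A(F)$. A sentence in this set follows from $\bigcup_jD_j$ for every best deal $D$, so it lies in $D_i$ by Lemma 1(3). Hence $F_i^*\subseteq F_i$. ¶

**Proof of Theorem 4:** By Lemma 6(2), the profile $T(\Psi)$ satisfies the hypothesis of Lemma 6(3). So $T^2(\Psi)$ is a fixed point and $R(T^2(\Psi))=R(T(\Psi))$. The latter equality gives $T^3(\Psi)=T^2(\Psi)$. Consistency follows from Lemma 6(1).

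For the last claim, use the variables $s,p,q$. Let player 1 have the levels $\{s\},\{p\},\{q\}$ and player 2 the levels $\{s\},\{\neg q\},\{\neg p\}$. Start from the consistent profile $\Psi=(\{s\to p\},\{s\to\neg p\})$. Let $v$ be the model of $s\wedge p\wedge\neg q$ and $w$ the model of $s\wedge\neg p\wedge q$.

We have $\max_1[\Psi_2]=\{w\}$ and $\max_2[\Psi_1]=\{v\}$. So $\Psi'=T(\Psi)$ has the agreement $Th(\{v,w\})$. By (5), $[\Psi'_{-i}]=\{v,w\}\cup[X_{-i}]$. For each player $i$, the valuation $v$ beats the other two members of this set. Hence $R(\Psi')=Th(\{v\})\ne A(\Psi')$. ¶

We add three remarks on the completed solution.

1. It is defined from the hierarchies alone and treats all players alike, so it is ordinal and anonymous. If the demands are jointly consistent, then $F_i^*=Cn(X_i)$.
2. It may rule out a best deal. In the second half of Example 2, it commits the couple to a holiday and excludes the deal that requires a loan.
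3. The proofs of Theorems 1 and 3 use only two facts about the core: each $\Phi_i$ is a segment, and $B$ is consistent. Both theorems therefore remain valid if the players are assigned segments of different lengths, for instance to model unequal bargaining power.

## 6. Computational Complexity

In this section, demand sets are finite lists of sentences sorted into levels, and $n$ is part of the input. The class $D_2^P$ consists of the languages $L_1\cap L_2$ with $L_1\in\Sigma_2^P$ and $L_2\in\Pi_2^P$.

Deciding the truth of a quantified Boolean formula $Q=\exists x_1\dots x_m\forall\bar y\,\theta$ is $\Sigma_2^P$-complete (Stockmeyer, 1976). Consequently, given two such formulas $Q$ and $Q'$, deciding whether $Q$ is true and $Q'$ is false is $D_2^P$-complete.

Zhang and Zhang (2008, Theorems 9 and 10) showed that recognizing the solution is DP-hard and in $\Delta_3^P$, and asked for its exact complexity. The third statement below answers this question.

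**Theorem 5**

1. *Deciding whether $F(G)$ is a fixed point is $\Pi_2^P$-complete. So is deciding whether it is a fixed point under all hierarchies on the given demand sets.*
2. *Deciding whether a given sentence belongs to $A(F^*(G))$ is $\Pi_2^P$-complete.*
3. *Deciding whether a given tuple $S$ with $S_i\subseteq X_i$ equals $F(G)$ is $D_2^P$-complete.*

*All lower bounds hold for flat games with two players.*

**Proof:** *Membership proof.* With an NP oracle we can compute $B$ in polynomial time. We can also test whether $H\in X_i\Downarrow Y$ for given finite sets $H$ and $Y$. To do so, check that $H\cup Y$ is consistent and that each $\varphi\in X_i^k\setminus H$ is inconsistent with $Y\cup(H\cap X_i^{\le k})$. Hence we can test whether a tuple is a best deal.

For $\varphi\in X_i$, call a best deal $D$ with $\varphi\notin D_i$ a *witness* for $(i,\varphi)$. A witness exists exactly when $\varphi\notin F_i$. So a valuation $w$ satisfies $A(F)$ if and only if every pair $(i,\varphi)$ with $\varphi\in X_i\setminus X_i(w)$ has a witness. Such a valuation satisfies $B$. By Lemma 1(3), it satisfies an ideal claim of $i$ exactly when $X_i(w)\in X_i\Downarrow B$.

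To show that $F$ is not a fixed point, guess $w$ and the required witnesses, verify the witnesses, and check that $w$ satisfies no ideal claim. This is a $\Sigma_2^P$ procedure, and it is correct by Theorem 1(2). By Theorem 2, the question about all hierarchies is the same question for the flat game.

To show that $\psi\notin A(F^*)$, make the same guess, but check that $w$ satisfies some ideal claim and falsifies $\psi$. This is correct by (3) and Theorem 3(2).

Finally, $S=F$ holds if and only if two conditions are met. First, every pair $(i,\varphi)$ with $\varphi\in X_i\setminus S_i$ has a witness, which is a $\Sigma_2^P$ condition. Second, no pair with $\varphi\in S_i$ has one, which is a $\Pi_2^P$ condition.

*Hardness proof.* Let $Q=\exists x_1\dots x_m\forall\bar y\,\theta$. We may assume that $\neg\theta$ is satisfiable, since conjoining $\theta$ with a fresh existential variable preserves the truth value of $Q$. Take fresh variables $z$ and $e$, put $h=e\wedge(z\to\neg\theta)$, and consider the flat game

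$$X_1=\{z,h\},\qquad X_2=\{\neg z\}\cup\{z\to x_j,\ z\to\neg x_j:1\le j\le m\}.$$

Both sets are consistent, and $C=\emptyset$. For an assignment $\sigma$ to $x_1,\dots,x_m$, let $M_\sigma$ consist of $z$ and the sentences $z\to\ell$ for the literals $\ell$ true in $\sigma$. Distinguishing the two values of $z$, we find that the members of $\mathcal M$ are:

- the set $X_2\cup\{h\}$;
- the set $M_\sigma\cup\{h\}$, for each $\sigma$ that falsifies $\forall\bar y\,\theta$;
- the set $M_\sigma$, for each $\sigma$ that satisfies $\forall\bar y\,\theta$.

Hence $U=\emptyset$ if $Q$ is true, and $U=\{h\}$ if $Q$ is false.

Suppose $Q$ is false. A model of $h$ satisfies $X_1$ if it makes $z$ true, and satisfies $X_2$ otherwise. So $F$ is a fixed point by Theorem 2, and $e\in A(F)=A(F^*)$.

Suppose $Q$ is true. By Lemma 5, $A(F)=Cn(\emptyset)$ and $A(F^*)=R(F)=K$. A valuation with $z$ true and $e$ false satisfies neither demand set, so $F$ is not a fixed point. A valuation with $z$ and $e$ both false satisfies $X_2$, so $e\notin A(F^*)$. Together with Theorem 2, this proves the lower bounds in statements 1 and 2.

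For statement 3, apply the construction to $Q$ and $Q'$ on disjoint sets of variables, marking the second copy with primes. Consider the flat game with demand sets $X_1\cup X_1'$ and $X_2\cup X_2'$. Its maximal consistent subsets are the unions of one such subset from each copy, so its uncontested demands are $U\cup U'$. By Lemma 5, its solution is $(\{h'\},\emptyset)$ exactly when $Q$ is true and $Q'$ is false. ¶

## 7. Related Work

The fixed-point condition is due to Zhang et al. (2004). Zhang (2008) and Zhang and Zhang (2008) established it for two players with closed demand sets, which to our knowledge is the strongest earlier result on this condition. The notions of deal, core and solution in Section 3 are theirs, written here for $n$ players. The form of the operator $T$ is suggested by their Theorem 4, which expresses each $F_i$ in a closed game as the intersection of $X_i$ with a shared theory. Jin, Thielscher and Zhang (2007) consider a different fixed-point condition, namely that renegotiating an outcome leaves it unchanged.

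Logic-based bargaining among $n$ players has been studied axiomatically. Zhang (2010) characterizes a solution based on simultaneous concessions, and Jing, Zhang, Luo and Zhan (2016) add integrity constraints. Zhang's solution is comprehensive, meaning that it retains whole segments only. It therefore differs from $F$, which also keeps uncontested demands of low rank.

Several of our ingredients come from belief change. Negotiation by weakened demands appears in the work of Meyer, Foo, Kwok and Zhang (2004) and of Booth (2006). Taking what two opposite revisions have in common is the idea behind the arbitration operators of Liberatore and Schaerf (1998). When $C$ is empty, the uncontested demands are the free formulas of Benferhat, Dubois and Prade (1997). Encoding truth assignments by maximal consistent subsets, as in Section 6, is a standard technique (Eiter & Gottlob, 1992).

Repeated belief change in groups is studied by Gauwin, Konieczny and Marquis (2007) and by Schwind, Inoue, Bourgne, Konieczny and Marquis (2015). In their models the agents' own beliefs evolve. In Theorem 4 the hierarchies stay fixed and only the offers change. Thielscher and Son (2026) extend the AGM postulates to multiagent Kripke models. Their subject is how one agent's new information affects the beliefs of all agents, rather than how conflicting demands are settled.

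## 8. Conclusion

We have extended the fixed-point theorem of Zhang and Zhang to any finite number of players and any propositional language, and removed the constraint LC. Logical closure can be replaced by the condition $K\subseteq Cn(U)$, and no weaker condition on the demand sets works for all hierarchies. For arbitrary games, one round of mutual revision completes the solution to a consistent fixed point, at the price of admitting consequences of demands into the outcome. We have also determined the complexity of testing the property and of recognizing the solution.

Two questions remain open. One is an axiomatic characterization of $F$ or of $F^*$. The other concerns protocols in which each player hears only some of the others, since the proof of Theorem 4 relies on every player revising by the offers of all the rest.
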